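# On-the-fly model reduction certifies global optima of randomly perturbed topology optimization problems with logarithmically many full solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of finite element solves that a Galerkin reduced-order model (ROM), built on-the-fly, needs to solve a topology optimization problem to global optimality. The problem is nonconvex compliance minimization with cubic penalization and a Helmholtz filter, on a square or a cube. As in smoothed analysis, we perturb the material price by a white noise of arbitrarily small amplitude $\sigma$. We study the method that alternately minimizes the ROM globally and adds one snapshot. For every uniform mesh, load and choice of supports, with probability at least $1-\delta$, it certifies an $\varepsilon$-global optimum after
$$P+O\big(\log(1/\varepsilon)/\log\log(1/\varepsilon)\big)$$
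solves. Here $P$ is polynomial in the material contrast, the inverse filter radius, $1/\sigma$ and $1/\delta$, and is independent of the mesh. No convexity, nondegeneracy or elliptic regularity is assumed. By comparison, a basis that is $\varepsilon$-accurate for all designs can require dimension of order $\varepsilon^{-1/2}$. We also give an error-aware trust-region variant that replaces each global minimization by a mesh-independent number of convex programs.

## 1. Introduction

Density-based topology optimization assigns a design variable to every element of a mesh, and each design it examines costs one solution of the elasticity equations. Fine meshes make these high-dimensional model (HDM) solves expensive. The problem is also nonconvex, so a converged design need not be the best one.

One way to save solves is to reuse earlier displacement fields as a Galerkin basis [5, 12]. Trust regions make such schemes convergent [1, 14, 20]. For filtered topology optimization, Yano, Huang and Zahr [23] showed that a first-order criticality measure tends to zero along a subsequence, and measured speedups of up to a factor of ten. Their theorem gives no rate, and it holds even if all old snapshots are discarded. It therefore leaves open the question behind the approach: does a basis built along the optimization path stay small when the design space is huge? Experiments on a related inverse problem show bases that keep growing [15].

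The available rates come from two other directions. Greedy reduced bases converge at the rate of the Kolmogorov width of the solution manifold [4, 7, 9], but for filtered densities that width decays only algebraically (Section 5). In eigenvalue optimization, Kangal, Meerbergen, Mengi and Michiels [13] minimize the projected problem globally and enrich the basis at the minimizer. They prove convergence to a global optimum. They also prove a local superlinear rate at a nondegenerate optimum, for one parameter, or for several parameters if extra samples are taken near each iterate. Exact methods for topology optimization, such as Benders decomposition [19], terminate finitely but come with no mesh-independent bound.

The first contribution of this work is an approximation theorem in which the error is measured relative to the optimality gap. We add a small random term to the material price, following the idea of smoothed analysis [22]; see [8] for a recent version with random quadratic terms. With high probability, there is then a space of mesh-independent dimension whose ROM reproduces the suboptimality of *every* design to within, say, one percent (Theorem 3). This ROM has exactly the same global minimizer and minimum as the HDM. The space depends on the unknown optimum, so it is not available offline.

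The second contribution shows that on-the-fly enrichment does nearly as well as this hindsight space. The procedure of [13], applied to compliance with one snapshot per iteration, has a certified global optimality gap of at most $\exp(-cn\log n)$ after $n\ge P$ solves (Theorem 4). To our knowledge, this is the first bound for nonconvex topology optimization that is logarithmic in the tolerance and independent of the number of design variables. A trust-region variant needs only convex subproblems (Theorem 5). A benchmark shows that uniformly accurate bases are exponentially larger in terms of $\log(1/\varepsilon)$, and that a start-up cost cannot be avoided (Theorem 6).

Several tools are adapted from earlier work. Lemma B.1 is a continuous form of the isolation and winner-gap arguments [3, 18], and qualitative quadratic growth under generic linear perturbations is known in finite dimensions [11]. The determinant argument in Lemma C.1 follows [9]. Lemma A.2 imitates the classical approximate inverse of a Toeplitz operator [10]. The main new ingredient is a single deterministic function that dominates the strain energy density of all feasible designs, up to a small remainder (Theorem 1). It allows the isolation argument to be applied point by point, which is what handles singular strains and three dimensions.

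Section 2 states the problem and Section 3 gives the approximation results. Section 4 presents the two methods, Section 5 the lower bounds, and Section 6 concludes. Proofs are in Appendices A–D.

## 2. Filtered topology optimization with a random material price

We use the formulation of [23] on $\Omega=(0,1)^d$, $d\in\{2,3\}$, divided into $N_e=h^{-d}$ equal cubes. Unmarked norms and inner products are those of $L^2(\Omega)$.

### 2.1. Linear elasticity

Displacements are continuous, piecewise multilinear vector fields. An arbitrary set of nodal components, large enough to exclude rigid motions, is fixed to zero. Let $\mathbf C$ be a constant positive definite elasticity tensor. We identify a displacement $v$ with its scaled strain $e(v)=\mathbf C^{1/2}\operatorname{sym}\nabla v$. The space of these strains is $\mathcal U$, and $\mathcal P$ is the orthogonal projector onto it.

For an element-wise constant function $a$, the stiffness operator is
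$$K_a:\mathcal U\to\mathcal U,\qquad K_az=\mathcal P(az).$$
The material model is $\alpha(\rho)=\rho_l+(1-\rho_l)\rho^3$, with contrast $\kappa=1/\rho_l>1$. The load is any $f\in\mathcal U$, scaled so that $\|f\|=1$; point loads are included. The state and compliance of a density $0\le\rho\le1$ are
$$u(\rho)=K_{\alpha(\rho)}^{-1}f,\qquad J(\rho)=\langle f,u(\rho)\rangle .$$
Thus $\|u(\rho)\|\le\kappa$ and $1\le J\le\kappa$. An *HDM solve* is one evaluation of $u(\rho)$.

### 2.2. Helmholtz density filter

For $k\in\mathbb N_0^d$, let $|k|=\max_ik_i$, and let $\varphi_k$ be $\prod_i\cos(\pi k_ix_i)$ normalized in $L^2$. When $\varphi_k$ is used as an element-wise constant function, it is sampled at element centers. The samples with $|k|<1/h$ form an orthonormal basis of such functions.

By a *discrete Laplacian* we mean a matrix $A$, acting on element values, with nonpositive off-diagonal entries and
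$$A\varphi_k=\lambda_k\varphi_k,\qquad\lambda_0=0,\qquad\lambda_k\ge|k|^2/3\qquad(|k|<1/h).$$
For $t\ge0$, the matrix $e^{-tA}$ is then nonnegative with unit row sums.

**Assumption 1 (Feasible set).** The set $\mathcal C$ of filtered densities is nonempty and closed. For some $r\in(0,1]$ and some discrete Laplacian $A$, every $\rho\in\mathcal C$ satisfies
$$0\le\rho\le1,\qquad\|A\rho\|_\infty\le r^{-2}.$$

This assumption is in force throughout. It implies
$$\sum_k(1+|k|)^4\langle\rho,\varphi_k\rangle^2\le Cr^{-4}.\tag{1}$$

**Remark 1.** The Helmholtz filter [16] solves $-r^2\Delta\rho+\rho=\psi$ with Neumann conditions, where $0\le\psi\le1$. For the cell-centered difference scheme, $r^2A\rho=\psi-\rho$, so Assumption 1 holds.

It also holds for the finite element filter of [23] whenever the nodal filtered values lie in $[0,1]$. Take for $A$ the multilinear stiffness stencil divided by $h^d$, with even reflection at the boundary. Its off-diagonal entries are nonpositive, its eigenvalues are at least $\frac49|k|^2$, and it commutes with averaging from nodes to elements.

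Any further closed constraints are allowed, including a volume bound, passive regions or $\psi\in\{0,1\}^{N_e}$.

### 2.3. Optimization problem

Let $g_1,\dots,g_{N_e}$ be independent standard normal variables, and let $w$ equal $N_e^{1/2}g_e$ on element $e$. Then $w$ is a standard Gaussian vector for the $L^2$ inner product. For $\sigma\in(0,1]$, the problem is
$$\underset{\rho\in\mathcal C}{\text{minimize}}\quad F(\rho):=J(\rho)+\sigma\langle w,\rho\rangle .\tag{2}$$
The noise is drawn once and is known to the algorithm. By (1) and the Cauchy–Schwarz inequality, $\mathbb E\max_{\mathcal C}|F-J|\le C\sigma r^{-2}$. The perturbation is therefore small uniformly over designs and meshes.

The minimum $F^*$ is a concave function of $w$, so it is differentiable almost everywhere, and the minimizer $\rho^*$ is almost surely unique. We write
$$u^*=u(\rho^*),\qquad D(\rho)=F(\rho)-F^* .$$

Fix a failure probability $\delta\in(0,1)$. The letters $C$ and $c$ denote positive constants that depend only on $d$ and $\mathbf C$. The letter $P$ denotes a quantity of the form
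$$P=C\Big(\frac{\kappa}{r\sigma\delta}\Big)^{C}.$$
All three may change from line to line. None depends on the mesh, load, supports, tolerance or choice of $\mathcal C$.

## 3. Projection-based model reduction relative to the optimality gap

### 3.1. Galerkin reduced-order model

For a subspace $V\subset\mathcal U$, define
$$J_V(\rho)=\max_{v\in V}\Big[2\langle f,v\rangle-\int\alpha(\rho)|v|^2\Big],\qquad F_V(\rho)=J_V(\rho)+\sigma\langle w,\rho\rangle .$$
The maximizer is the ROM state $u_V(\rho)$. Completing the square gives
$$F(\rho)-F_V(\rho)=\min_{v\in V}\int\alpha(\rho)|u(\rho)-v|^2 ,$$
and hence
$$\kappa^{-1}\operatorname{dist}(u(\rho),V)^2\le F(\rho)-F_V(\rho)\le\operatorname{dist}(u(\rho),V)^2.\tag{3}$$
In particular, $\min_{\mathcal C}F_V$ is a lower bound for $F^*$.

### 3.2. Error estimation

Strain energy may concentrate anywhere, depending on the load and supports. The first result is deterministic. It says that the design has little control over where this happens.

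**Theorem 1 (Energy envelope).** For each integer $j\ge0$ there is a function $M_j\ge0$ with $\int M_j\le P2^{j/8}$ and the following property. For every $\rho\in\mathcal C$ we can write
$$u(\rho)=u'+u'',\qquad|u'|^2\le M_j\ \text{ a.e.},\qquad\|u''\|\le\kappa2^{-6j}.$$

*Proof.* See Appendix A. ∎

Let $H_j=\exp(-4^{-j}A)$, which smooths at length scale $2^{-j}$. For a strain field $z$, we measure a change of density $\eta$ in the norm
$$|\eta|_z:=\max\Big\{\|\eta z\|,\ \ \sup_{j\ge0}2^{j/8}\big\|(\eta-H_j\eta)z\big\|,\ \ \max_{|k|<1/h}\frac{|\langle\eta,\varphi_k\rangle|}{(1+|k|)^2}\Big\}.$$
The first term controls the residual that the change creates, since $|\alpha'|\le3$. The second controls the fine-scale part of that residual.

**Theorem 2 (Energy-weighted growth).** There is a deterministic $Q$ with $1\le Q\le P$ such that, with probability at least $1-\delta$,
$$|\rho-\rho^*|_{u(\rho')}\le Q\sqrt{D(\rho)}\qquad\text{for all }\rho,\rho'\in\mathcal C.\tag{4}$$

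*Proof.* See Appendix B. ∎

Theorems 3–5 are deterministic consequences of (4).

**Theorem 3 (A small ROM with the exact optimum).** Suppose (4) holds. Then $\|u(\rho)-u^*\|\le P\sqrt{D(\rho)}$ on $\mathcal C$. Moreover, for every $q\in(0,1)$ there is a subspace $W\ni u^*$ with $\dim W\le Pq^{-C}$ such that
$$\operatorname{dist}(u(\rho),W)\le q\sqrt{D(\rho)}\qquad\text{for all }\rho\in\mathcal C .$$
Consequently $(1-q^2)D(\rho)\le F_W(\rho)-F^*\le D(\rho)$ on $\mathcal C$.

*Proof.* See Appendix B. ∎

## 4. Globally optimal methods with on-the-fly model reduction

### 4.1. Greedy method

**Algorithm 1 (Greedy on-the-fly method).**

1. **Initialization.** Given $\varepsilon$, set $V_1=\{0\}$ and $i=1$.
2. **Step computation.** Find a global minimizer $\rho_i$ of $F_{V_i}$ over $\mathcal C$.
3. **Certificate.** Compute $u(\rho_i)$ and $\gamma_i=F(\rho_i)-F_{V_i}(\rho_i)$. If $\gamma_i\le\varepsilon$, return $\rho_i$.
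4. **Model update.** Set $V_{i+1}=V_i+\operatorname{span}\{u(\rho_i)\}$, increase $i$, and go to Step 2.

By (3), $F(\rho_i)-\gamma_i\le F^*\le F(\rho_i)$. The output is therefore certified for every realization of $w$, and only the number of iterations is random. The method does not use the constants $P$ and $Q$ or the space $W$.

**Theorem 4 (Main theorem).** With probability at least $1-\delta$, simultaneously for all $\varepsilon\in(0,1/10]$, Algorithm 1 returns a design with $F(\rho)\le F^*+\varepsilon$ after at most
$$P+C\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}$$
HDM solves. The same bound holds for the size of the reduced basis.

*Proof.* See Appendix C. ∎

Equivalently, $\min_{i\le n}\gamma_i\le\exp(-cn\log n)$ for $n\ge P$. The contrast, filter radius and noise level affect the length of the initial phase but not the constant $c$.

**Remark 2 (Other objectives).** The theorem extends to any linear output $J=\langle g,u(\rho)\rangle$ with $g\in\mathcal U$ and $\|g\|=1$. Let $p=K_{\alpha(\rho)}^{-1}g$ be the adjoint, let $p_V$ be its Galerkin approximation, and set
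$$\vartheta_V^2=\|f-K_{\alpha(\rho)}u_V\|^2+\|g-K_{\alpha(\rho)}p_V\|^2 .$$
Galerkin orthogonality gives $|F-F_V|\le\kappa\vartheta_V^2/2$ and $\vartheta_V\le\operatorname{dist}((u,p),V\times V)$. Minimize $F_V-\kappa\vartheta_V^2/2$ in Step 2 and add both snapshots in Step 4. The certificate becomes $D(\rho_i)\le\kappa\vartheta_{V_i}(\rho_i)^2$. The proofs of (4) and of the state estimates in Theorem 3 use only continuity of the objective, so they apply to both loads. Lemma C.1 in $\mathcal U\times\mathcal U$, with $d_i=\vartheta_{V_i}(\rho_i)$, then gives the same count.

### 4.2. Error-aware trust-region method

Step 2 of Algorithm 1 is a nonconvex problem in $N_e$ variables. If $\mathcal C$ is convex, as in [23], a trust region reduces it to convex programs. The method keeps a center $y$ and a bound $G$ on $D(y)$. As in [23], the region is defined by a quantity that controls the ROM error.

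**Algorithm 2 (Error-aware trust-region method).**

1. **Initialization.** Let $y$ minimize $\langle w,\cdot\rangle$ over $\mathcal C$. Set $G=\kappa$ and $V=\operatorname{span}\{u(y)\}$.
2. **Termination.** If $G\le\varepsilon$, return $y$.
3. **Step computation.** Let $\mathcal B=\{\rho\in\mathcal C:|\rho-y|_{u(y)}\le Q\sqrt G\}$. Find $\rho^+\in\mathcal B$ with $F_V(\rho^+)\le\min_{\mathcal B}F_V+G/4$.
4. **Model update.** Compute $u(\rho^+)$ and $\gamma=F(\rho^+)-F_V(\rho^+)$. Then add $u(\rho^+)$ to $V$.
5. **Step acceptance.** If $\gamma\le G/4$, set $y=\rho^+$ and halve $G$. Go to Step 2.

The usual radius rule is reversed here. An accepted step shrinks the region, because it locates the optimum more closely. A rejected step leaves the region unchanged and improves the model.

**Theorem 5.** Let $\mathcal C$ be convex and $\varepsilon\in(0,1/10]$. With probability at least $1-\delta$, Algorithm 2 returns $y$ with $F(y)\le F^*+\varepsilon$ after at most $P+C\log(1/\varepsilon)$ HDM solves. Each execution of Step 3 can be carried out with at most $2^P$ ROM solves and convex programs.

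*Proof.* See Appendix C. ∎

### 4.3. Computational cost

Only the number of HDM solves is polynomial in $\kappa/(r\sigma\delta)$. The bound on the number of reduced subproblems is independent of the mesh but exponential in that quantity. The degree of $P$ produced by our proofs is very large, and we have not tried to reduce it. The theorems thus describe how the cost scales with the mesh and tolerance. They do not predict practical iteration counts, and they do not cover the truncated local subproblem solver used in the experiments of [23].

## 5. Lower bounds for a benchmark problem

Consider a square plate in biaxial tension, with $d=2$, $\mathbf C$ the identity and $\rho_l=10^{-3}$. The sides $x_1=0$ and $x_2=0$ rest on rollers. The other two carry the normal traction $1/\sqrt2$, so $f$ is the constant field $I/\sqrt2$. Let $A$ be the five-point Neumann Laplacian and
$$\mathcal C=\Big\{(I+r^2A)^{-1}\psi:\ 0\le\psi\le1,\ \int\psi\le\tfrac12\Big\}.$$

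**Theorem 6.** There is $c>0$ such that, for all $r,\varepsilon\in(0,c]$, the following hold on arbitrarily fine meshes.

(a) If $J-J_W\le\varepsilon$ on $\mathcal C$, then $\dim W\ge cr^{-2}\varepsilon^{-1/2}$.

(b) If $|F-J|\le1/20$ on $\mathcal C$ and $\min_{\mathcal C}F_W\ge F^*-1/2$, then $\dim W\ge cr^{-2}$.

*Proof.* See Appendix D. ∎

Since $F-F_W=J-J_W$, part (a) holds for every realization of the noise. On this problem an offline basis of uniform accuracy $\varepsilon$ needs at least order $\varepsilon^{-1/2}$ vectors, while the on-the-fly basis needs $o(\log(1/\varepsilon))$.

Part (b) shows that, for small noise, Algorithm 1 needs at least order $r^{-2}$ solves to certify even a crude tolerance. This is the number of features that the filter can resolve.

## 6. Conclusion

After an arbitrarily small random perturbation of the material price, a basis built from the optimization iterates is, with high probability, not limited by the Kolmogorov width. It certifies the global optimum of the nonconvex filtered problem at a superlinear rate, uniformly in the mesh, load and supports. The reason is that optimization only needs a ROM whose error is a fraction of each design's suboptimality, and such a ROM exists in bounded dimension.

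Three questions remain open: the true dependence of the initial phase on $r$ and $\sigma$, the worst-case count at $\sigma=0$, and how much of the rate survives when the reduced problems are solved only locally.

## Appendix A. Proof of the energy envelope

Let $\mathcal A_B$ be the set of element-wise constant functions obtained by sampling a series $\sum_{k\in\mathbb N_0^d}c_k\varphi_k$ with $\sum(1+|k|)^4c_k^2\le B^2$. Since $d\le3$, we have $\sum_{|k|>m}(1+|k|)^{-4}\le C/m$. By Cauchy–Schwarz, the truncation of such a series to $|k|\le m$ has
$$\text{uniform error}\le CBm^{-1/2},\qquad\text{Lipschitz constant}\le CBm.\tag{A.1}$$

**Lemma A.1.** There is $B$ with $1\le B\le P$ such that, for all $\rho,\rho'\in\mathcal C$, the functions $\alpha(\rho)$, $1/\alpha(\rho)$ and $(1-\rho_l)(\rho^2+\rho\rho'+\rho'^2)$ belong to $\mathcal A_B$.

*Proof.* By (1), $\rho$ is the sample of an even, 2-periodic function $\tilde\rho$ with $\|\tilde\rho\|_{H^2}\le Cr^{-2}$. For $d\le3$, the Sobolev space $H^2$ embeds in $L^\infty$ and $W^{1,4}$. It is therefore an algebra, and the chain rule gives
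$$\|\Phi(\tilde\rho)\|_{H^2}\le C\|\Phi\|_{C^2}(1+\|\tilde\rho\|_{H^2})^2 .$$
Apply this to extensions of $\alpha$ and $1/\alpha$ from $[0,1]$ to $\mathbb R$ with $C^2$ norms at most $C\kappa^3$. ∎

The next lemma shows that $K_{1/a}$ nearly inverts $K_a$ outside a small subspace that is the same for all designs. We write $\Pi_Y$ for the orthogonal projector onto a subspace $Y$.

**Lemma A.2.** For each $t\in(0,1)$ there is an orthogonal decomposition $\mathcal U=Y\oplus Z$, with $\dim Y\le C(B/t)^9$, such that the following holds. For every $\rho\in\mathcal C$ and $a=\alpha(\rho)$, the operator $\Theta_\rho=\Pi_Z(I-K_{1/a}K_a)$ has norm at most $t$. Moreover,
$$z=\Pi_Yz+\Pi_ZK_{1/a}K_az+\Theta_\rho z\qquad(z\in\mathcal U).\tag{A.2}$$

*Proof.* Identity (A.2) follows from the definition of $\Theta_\rho$.

Partition $\Omega$ into cubes of side $\ell$, independently of the mesh. Let $Z$ consist of the strains of admissible displacements that have mean zero on every cube. Its codimension is at most $d\ell^{-d}$. For such a displacement $v$, Poincaré's inequality gives $\|v\|\le\ell\|\nabla v\|$. Korn's inequality [6] gives $\|\nabla v\|\le C(\|e(v)\|+\|v\|)$. Hence $\|v\|\le C\ell\|e(v)\|$ when $\ell\le c$.

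Let $\phi$ be the truncation at $m$ of the series of $1/a$, and let $\bar\phi$ be its element-wise sample. The nodal interpolant $v'$ of $\phi v$ satisfies the support conditions. On each element, $v'-\bar\phi v$ is multilinear, and by (A.1) its nodal values are at most $CBmh$ times those of $v$ in modulus. The inverse inequality on each element gives
$$\|e(v')-\bar\phi\,e(v)\|\le CBm\|v\|.$$
Since $e(v')\in\mathcal U$, every $z=e(v)\in Z$ satisfies
$$\|(I-\mathcal P)(z/a)\|\le CB\,(m^{-1/2}+m\ell)\,\|z\|.$$
The right side is at most $t\|z\|$ for suitable $m$ of order $(B/t)^2$ and $1/\ell$ of order $(B/t)^3$.

Finally, $z-K_aK_{1/a}z=\mathcal P\big(a(I-\mathcal P)(z/a)\big)$ and $a\le1$. Thus $\|(I-K_aK_{1/a})\Pi_Z\|\le t$, and $\Theta_\rho$ is the adjoint of this operator. ∎

*Proof of Theorem 1.* For $\mathcal S\subset\mathcal U$, let $\beta(\mathcal S)$ be the infimum of $(\sum_i\|z_i\|^2)^{1/2}$ over countable families $z_i\in\mathcal U$ with
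$$\mathcal S\subset\Big\{\sum_ic_iz_i:\ \sum_ic_i^2\le1\Big\}.$$
For any such family, every $z\in\mathcal S$ satisfies $|z|^2\le\sum_i|z_i|^2$ pointwise. It therefore suffices to bound $\beta$. We use four rules.

1. A ball of radius $R$ about the origin of an $n$-dimensional subspace has $\beta\le R\sqrt n$.
2. A fixed linear contraction does not increase $\beta$.
3. $\beta(\mathcal S+\mathcal S')\le\beta(\mathcal S)+\beta(\mathcal S')$. To see this, join the families $z_i/\sqrt\theta$ and $z_i'/\sqrt{1-\theta}$ and optimize over $\theta\in(0,1)$.
4. $\beta\{K_\phi z:\phi\in\mathcal A_B,\ z\in\mathcal S\}\le CB\beta(\mathcal S)$. To see this, use the family $B(1+|k|)^{-2}\mathcal P(\varphi_kz_i)$.

By rules 2–4, passing from $\mathcal S$ to $\{\Theta_\rho z:\rho\in\mathcal C,\ z\in\mathcal S\}$ multiplies $\beta$ by at most $B_1:=2+(CB)^2$. This factor does not depend on $t$, so we may choose $t=B_1^{-96}$. Then $\dim Y\le P$.

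Apply (A.2) to $z=u(\rho)$ and iterate:
$$u(\rho)=\sum_{i=0}^{n-1}\Theta_\rho^iv_\rho+\Theta_\rho^nu(\rho),\qquad v_\rho=\Pi_Yu(\rho)+\Pi_ZK_{1/a}f .$$
The set of all $v_\rho$ has $\beta\le\kappa\sqrt{\dim Y}+CB\le P$. Let $u'$ be the sum and $u''$ the last term. The set of all $u'$ has $\beta\le PB_1^n$, and $\|u''\|\le\kappa B_1^{-96n}$.

Take the least $n\ge0$ with $B_1^n\ge2^{j/16}$. Then $\beta^2\le P2^{j/8}$ and $\|u''\|\le\kappa2^{-6j}$. ∎

## Appendix B. Proofs of the error estimates

For an element-wise constant function $\zeta$, define
$$\chi(\zeta)=\sup_{\rho\in\mathcal C,\ \rho\ne\rho^*}\frac{\langle\zeta,\rho-\rho^*\rangle^2}{D(\rho)},$$
where an empty supremum is zero.

**Lemma B.1.** Let $\zeta$ be deterministic, with $|\langle\zeta,\rho\rangle|\le R$ on $\mathcal C$. Then
$$\mathbb P\big(\chi(\zeta)>\lambda\big)\le\frac{20R\|\zeta\|}{\sigma\lambda}\qquad(\lambda>0).$$

*Proof.* By scaling, assume $\|\zeta\|=1$. Condition on the component of $w$ orthogonal to $\zeta$, and let $s=\sigma\langle w,\zeta\rangle$. The density of $s$ is at most $1/(\sigma\sqrt{2\pi})$. The optimal value is a concave function $\Phi(s)$ with slopes in $[-R,R]$. Hence $\nu=-\Phi''$ is a positive measure of mass at most $2R$.

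Let $\mathcal M(s)=\sup_{t>0}\nu((s-t,s+t))/(2t)$. The Hardy–Littlewood inequality [21, Theorem 7.4] states that $\{\mathcal M>\lambda\}$ has Lebesgue measure at most $3\nu(\mathbb R)/\lambda$.

Almost surely $\Phi$ is differentiable at $s$, and then $\Phi'(s)=\langle\zeta,\rho^*\rangle$. Fix $\rho$ and put $x=\langle\zeta,\rho-\rho^*\rangle$. Using $\rho$ as a competitor at $s+t$ gives, for every real $t$,
$$-tx-D(\rho)\le\Phi(s)+t\Phi'(s)-\Phi(s+t)\le2t^2\mathcal M(s).$$
Optimizing over $t$ yields $x^2\le8\mathcal M(s)D(\rho)$. So $\chi(\zeta)\le8\mathcal M(s)$, and the probability in question is at most $48R/(\sqrt{2\pi}\,\sigma\lambda)$. ∎

*Proof of Theorem 2.* Set $\Delta_0=H_0$ and $\Delta_j=H_j-H_{j-1}$ for $j\ge1$. For $x\in\Omega$, define $\zeta_{j,x}$ by $(\Delta_j\eta)(x)=\langle\zeta_{j,x},\eta\rangle$, and let $\chi_j(x)=\chi(\zeta_{j,x})$. The eigenvalue of $\Delta_j$ on $\varphi_k$ lies between $0$ and $\exp(-4^{-j}|k|^2/3)$. For $n\in\{0,2,3\}$,
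$$\sum_k(1+|k|)^n\exp(-4^{-j}|k|^2/3)\le C2^{(n+3)j}.\tag{B.1}$$

*A crude uniform bound.* Apply Lemma B.1 to each $\varphi_k$ with $R=1$ and take a union bound. With probability at least $1-\delta/2$,
$$\chi(\varphi_k)\le\frac{C(1+|k|)^4}{\sigma\delta}\qquad\text{for all }|k|<1/h.\tag{B.2}$$
On this event, expanding in the $\varphi_k$ and using (B.1) with $n=2$ gives
$$\chi_j(x)\le T_j:=\frac{C2^{10j}}{\sigma\delta}\qquad\text{for all }j\text{ and }x .$$

*A decaying bound at each point.* By (B.1) with $n=0$, $\|\zeta_{j,x}\|\le C2^{3j/2}$. For $j\ge1$,
$$\Delta_j\rho=\int_{4^{-j}}^{4^{1-j}}e^{-tA}A\rho\,dt,$$
so $\|\Delta_j\rho\|_\infty\le3r^{-2}4^{-j}$ on $\mathcal C$. This bound also holds for $j=0$. Lemma B.1 now gives
$$\mathbb P(\chi_j(x)>\lambda)\le\frac{b_j}{\lambda},\qquad b_j=\frac{C2^{-j/2}}{r^2\sigma}.$$
Integrating this tail up to $T_j$, we obtain
$$\mathbb E\min\{\chi_j(x),T_j\}\le b_j\big(1+\log_+(T_j/b_j)\big)\le P(j+1)2^{-j/2}.$$

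*Integration against the envelope.* The functions $M_j$ of Theorem 1 are deterministic. Therefore
$$\mathbb E\sum_j2^{j/4}\int\min\{\chi_j,T_j\}\,M_j\le P\sum_j(j+1)2^{-j/8}\le P.$$
By Markov's inequality, with probability at least $1-\delta$, we have both (B.2) and $\int\chi_jM_j\le P2^{-j/4}$ for all $j$.

On this event, let $\eta=\rho-\rho^*$ and split $u(\rho')$ as in Theorem 1. Then
$$\|(\Delta_j\eta)\,u(\rho')\|\le\Big[\Big(\int\chi_jM_j\Big)^{1/2}+\sqrt{T_j}\,\kappa2^{-6j}\Big]\sqrt{D(\rho)}\le P2^{-j/8}\sqrt{D(\rho)}.$$
Since $\eta=\sum_{i\ge0}\Delta_i\eta$ and $\eta-H_j\eta=\sum_{i>j}\Delta_i\eta$, summation bounds the first two terms of $|\eta|_{u(\rho')}$. The third is bounded by (B.2). ∎

**Lemma B.2.** Let $s\in(0,1)$. For every $m\ge C\kappa s^{-49}$ there are numbers $\mu_k\in[0,1]$ such that the operator $S\eta=\sum_{|k|\le m,\,|k|<1/h}\mu_k\langle\eta,\varphi_k\rangle\varphi_k$ satisfies
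$$\|(\eta-S\eta)z\|\le s|\eta|_z\qquad\text{for all }\eta\text{ and all }\|z\|\le\kappa .$$

*Proof.* Take the least $j$ with $2^{-j/8}\le s/2$, and let $S\eta$ be the truncation of $H_j\eta$ to $|k|\le m$. By the definition of the norm, $\|(\eta-H_j\eta)z\|\le s|\eta|_z/2$. By (B.1) with $n=3$,
$$\|H_j\eta-S\eta\|_\infty\le C2^{6j}m^{-1}|\eta|_z\le\frac{s}{2\kappa}|\eta|_z .\qquad∎$$

*Proof of Theorem 3.* Let $\eta=\rho-\rho^*$, $a=\alpha(\rho)$ and $R=|\eta|_{u^*}\le Q\sqrt{D(\rho)}$. We have $a-\alpha(\rho^*)=b\eta$, where $|b|\le3$ and $b\in\mathcal A_B$ by Lemma A.1. The difference $z=u(\rho)-u^*$ satisfies
$$K_az=-g,\qquad g=\mathcal P(b\eta u^*),\qquad\|g\|\le3R.$$
Hence $\|z\|\le3\kappa R$, which is the first claim.

Put $s=q/(16\kappa Q)$ and apply Lemma A.2 with $t=s$. Choose $m\le Pq^{-C}$ so that Lemma B.2 applies and the uniform error in (A.1) is at most $s$. Let $b'$ and $\phi$ be the sampled truncations of $b$ and $1/a$ at $m$, and set $g'=\mathcal P(b'(S\eta)u^*)$. Then $\|g-g'\|\le sR+4sR$. By (A.2),
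$$\|z-\Pi_Yz+\Pi_ZK_\phi g'\|\le s\|z\|+s\|g\|+(\kappa+1)\|g-g'\|\le16\kappa sR\le q\sqrt{D(\rho)}.$$
We may therefore take
$$W=\operatorname{span}\{u^*\}+Y+\operatorname{span}\big\{\Pi_ZK_{\varphi_k}\mathcal P(\varphi_{k'}\varphi_{k''}u^*):\ |k|,|k'|,|k''|\le m\big\}.$$
This space does not depend on $\rho$ and has dimension at most $Pq^{-C}$. The last claim of the theorem follows from (3). ∎

## Appendix C. Proofs of convergence

**Lemma C.1.** Let $u^*,u_1,\dots,u_T$ be vectors in a Hilbert space, with $\|u_i\|\le\Lambda$. Let $W$ be an $n$-dimensional subspace, and let $\Gamma\ge1$, $0<q\le1/3$ and $\tau>0$. Suppose there are numbers $d_i$ with
$$\tau\le d_i\le\operatorname{dist}\big(u_i,\operatorname{span}\{u_1,\dots,u_{i-1}\}\big),$$
$$\|u_i-u^*\|\le\Gamma d_i,\qquad\operatorname{dist}(u_i-u^*,W)\le qd_i .$$
Then
$$T\le\frac{2\log(\Lambda/\tau)+2(n+1)\log(\Gamma/q)}{\log(1/q)} .$$

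*Proof.* Since $\tau\le\Lambda$, we may assume $T>n+1$. Let $X$ have columns $u_i/d_i$ and singular values $s_1\ge\dots\ge s_T$. Gram–Schmidt orthogonalization shows that $\prod s_i\ge1$.

Let $X'$ have columns $(u_i-u^*)/d_i$. Since $X-X'$ has rank at most one, $s_{i+1}\le s_i(X')$. Frobenius norm bounds for $X$, $X'$ and $(I-\Pi_W)X'$ give
$$s_1^2\le T\Lambda^2/\tau^2,\qquad\sum_{i=2}^{n+1}s_i^2\le T\Gamma^2,\qquad\sum_{i>n+1}s_i^2\le Tq^2 .$$
Divide the $s_i^2$ in these three groups by $\Lambda^2/\tau^2$, $\Gamma^2$ and $q^2$, respectively. The quotients sum to at most $3T$, so their product is at most $3^T$. Using $3q\le1$, we get
$$1\le3^T(\Lambda/\tau)^2\,\Gamma^{2n}q^{2(T-n-1)}\le q^T(\Lambda/\tau)^2(\Gamma/q)^{2(n+1)} .$$
Taking logarithms finishes the proof. ∎

**Lemma C.2.** Suppose (4) holds and $0<\varepsilon\le1/10$. Let $\rho_1,\rho_2,\dots\in\mathcal C$, let $V_i$ contain $u(\rho_1),\dots,u(\rho_{i-1})$, and put $\gamma_i=F(\rho_i)-F_{V_i}(\rho_i)$. Write $L=\log(1/\varepsilon)$. The number of indices with
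$$\gamma_i>\varepsilon\qquad\text{and}\qquad D(\rho_i)\le2\gamma_i$$
is at most $P+CL/\log L$.

*Proof.* Keep only these indices, and set $u_i=u(\rho_i)$ and $d_i=\sqrt{\gamma_i}$. By (3), $d_i$ is at most the distance from $u_i$ to the span of its predecessors. Take $W$ from Theorem 3 with $q/\sqrt2$ in place of $q$. Lemma C.1 applies with $\Lambda=\kappa$, $\tau=\sqrt\varepsilon$, $\Gamma\le P$ and $n\le Pq^{-C_0}$, for a constant $C_0$. For every $q\le1/3$, the count is therefore at most
$$\frac{L}{\log(1/q)}+Pq^{-C_0}.$$
Choose $q=\min\{1/3,L^{-1/(4C_0)}\}$. The first term is at most $4C_0L/\log L$. After enlarging $P$, the second is at most $PL^{1/4}\le P^2+L^{1/2}$. ∎

*Proof of Theorem 4.* Work on the event (4). Since $F_{V_i}(\rho_i)\le F^*$, we have $D(\rho_i)\le\gamma_i$. Every iteration that does not terminate has $\gamma_i>\varepsilon$, so Lemma C.2 applies. ∎

*Proof of Theorem 5.* Again work on the event (4).

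*Number of HDM solves.* We claim that $D(y)\le G$ throughout. This holds initially because $y$ minimizes the price and $1\le J\le\kappa$. Whenever it holds, (4) gives $\rho^*\in\mathcal B$. Hence $F_V(\rho^+)\le F^*+G/4$, and so
$$D(\rho^+)\le\gamma+G/4 .$$
An accepted step thus has $D(\rho^+)\le G/2$, which proves the claim. There are at most $\lceil\log_2(\kappa/\varepsilon)\rceil$ accepted steps. A rejected step has $\gamma>G/4>\varepsilon/4$ and $D(\rho^+)\le2\gamma$, so Lemma C.2 bounds the number of those.

*Partition of the trust region.* Put $R=Q\sqrt G\le Q\sqrt\kappa$ and $s=1/(60\kappa^{3/2}Q)$. For $|k|\le m$ and $\rho\in\mathcal B$, the coefficient $\langle\rho-y,\varphi_k\rangle$ has modulus at most $(1+m)^2R$. Cut each of these ranges into closed intervals of length $\theta R$. This covers $\mathcal B$ by at most $\lceil2(1+m)^2/\theta\rceil^{(1+m)^d}$ closed convex cells.

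Let $\rho,\rho'$ lie in one cell and put $\eta=\rho-\rho'$, so that $|\eta|_{u(y)}\le2R$. For $m$ as in Lemma B.2, that lemma and (1) give
$$\|\eta u(y)\|\le2sR+C\kappa(1+m)^d\theta R,\qquad\|\eta\|_\infty\le C(1+m)^d\theta R+Cr^{-2}m^{-1/2}.$$
Choose $m\le P$, and then $\theta\ge1/P$, so that $\|\eta u(y)\|\le3sR$ and $\|\eta\|_\infty\le s$. The number of cells is at most $2^P$.

*Linearization on a cell.* Let $v=u_V(\rho')$. Since $u(y)\in V$, the Galerkin equations give
$$\|v-u(y)\|\le\kappa\|(\alpha(\rho')-\alpha(y))u(y)\|\le3\kappa R .$$
Hence $\|\eta v\|\le6\kappa sR$. With $\omega=\alpha(\rho)-\alpha(\rho')$, expanding the definition of $J_V$ about $v$ gives
$$J_V(\rho)=J_V(\rho')-\int\omega|v|^2+\max_{z\in V}\Big[-2\int\omega\,v\cdot z-\int\alpha(\rho)|z|^2\Big].$$
The maximum lies in $[0,9\kappa\|\eta v\|^2]$, and $|\omega-\alpha'(\rho')\eta|\le3\eta^2$. So on the cell, $F_V$ differs from its linearization at $\rho'$ by at most $12\kappa\|\eta v\|^2\le G/8$.

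In each nonempty cell, find one point $\rho'$ and minimize this linearization over the cell. Both tasks are convex programs, and the result minimizes $F_V$ on the cell to within $G/4$. The result with the smallest value of $F_V$ is a valid $\rho^+$. ∎

## Appendix D. Proof of the lower bounds

We use the following standard consequence of Céa's lemma. If coefficients bounded below converge uniformly as $h\to0$, then the finite element strains converge in $L^2$ to the continuum strain of the limit coefficient.

*Proof of Theorem 6(a).* We first argue in the continuum. Let $m=\lfloor c_1r^{-1}\varepsilon^{-1/4}\rfloor$ for a small constant $c_1$. Consider the indices with $m<|k|\le2m$; there are at least $3m^2$ of them. The designs $\psi=\frac12+\frac14\varphi_k$ are feasible. Their filtered densities are $\frac12+\frac14\mu_k\varphi_k$, with $\mu_k$ comparable to $\mu=(rm)^{-2}$. This number is small when $\varepsilon$ is small.

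Let $u_0$ be the state at $\rho=\frac12$, which is a multiple of $I$. A Neumann series gives the states
$$u_k=u_0-c_2\mu_kz_k+O(\mu^2),\qquad z_k=\mathcal P(\varphi_kI),$$
with an absolute constant $c_2>0$.

Given coefficients $t_k$, let $\xi$ be the combination of these $\varphi_k$ with $\Delta\xi=\sum t_k\varphi_k$. The displacement $\nabla\xi$ satisfies the roller conditions, and
$$\|\nabla^2\xi\|^2=\sum t_k^2=\Big\langle\sum t_kz_k,\nabla^2\xi\Big\rangle .$$
Hence the Gram matrix of the $z_k$ is at least the identity.

Suppose $\dim W<m^2$ and set $W'=W+\operatorname{span}\{u_0\}$. The average of $\operatorname{dist}(z_k,W')^2$ is then at least $2/3$. So some $k$ has $\operatorname{dist}(u_k,W)\ge c\mu$. Only finitely many designs are involved, so the same holds, with a smaller $c$, on all sufficiently fine meshes. By (3), $J-J_W\ge c\mu^2\ge c\varepsilon/c_1^4$ at that design. This exceeds $\varepsilon$ if $c_1$ is small. ∎

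*Proof of Theorem 6(b).* We show that every design has true compliance at least $2.9$, while a small ROM assigns some design a compliance below $2.22$.

*The true compliance.* By (1), feasible densities on meshes with $h\to0$ have uniformly convergent subsequences. It suffices to bound the continuum compliance of a density with $0\le\rho\le1$ and $\int\rho\le\frac12$. We use the translation method [17].

Reflect the problem to $(-1,1)^2$ and let a bar denote the mean there. Write $a=\alpha(\rho)$, and let $\tau=au$ be the stress. The rows of $\tau-I/\sqrt2$ are divergence-free with zero normal trace, so they are rotated gradients of $H^1_0$ functions. It follows that $\overline{\operatorname{tr}\tau}=\sqrt2$ and $\overline{\det\tau}=\frac12$.

We have $|\tau|^2=(\operatorname{tr}\tau)^2-2\det\tau$ and $|\tau|^2\ge\frac12(\operatorname{tr}\tau)^2$. Together with Cauchy–Schwarz, these give
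$$J=\overline{(a^{-1}-1)|\tau|^2}+\overline{(\operatorname{tr}\tau)^2}-1\ \ge\ \overline{\tfrac{1+a}{2a}(\operatorname{tr}\tau)^2}-1\ \ge\ \frac{2}{\ \overline{2a/(1+a)}\ }-1 .$$
Also
$$\frac{2a}{1+a}\le\frac{2\rho^3}{1+\rho^3}+2\rho_l\le\rho+2\rho_l .$$
Thus $J\ge2/0.502-1>2.98$, and $\min_{\mathcal C}J\ge2.9$ on fine meshes.

*The reduced compliance.* Let $j$ be the largest multiple of $10$ with $j\le1/(10100r)$. Divide $\Omega$ into $M=j^2$ square cells, and take a mesh with $h\le r$ that refines them. Suppose $n=\dim W\le0.05M$. Starting from the solid plate, whose reduced compliance is at most $1$, we delete cells by the greedy removal argument used in [2].

Suppose $m>n$ cells remain and their total stiffness on $W$ is positive definite. Choose a basis of $W$ in which this stiffness is the identity. Let $K_i$ be the contribution of cell $i$, let $t_i=\operatorname{tr}K_i$, and let $E_i$ be the energy of the reduced solution in that cell. Then $\sum t_i=n$, and $\sum E_i$ is the current reduced compliance.

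If $t_i<1$, then $(I-K_i)^{-1}\preceq I+K_i/(1-t_i)$. Deleting cell $i$ therefore preserves definiteness and adds at most $E_i/(1-t_i)$ to the compliance. Since $\sum_{t_i<1}(1-t_i)\ge m-n$, some deletion multiplies the compliance by at most $1+1/(m-n)$. Continue until $0.48M$ cells remain. The reduced compliance is then at most
$$\frac{M-n+1}{0.48M-n+1}\le\frac{0.95}{0.43}<2.21 .$$

Let $\psi$ be the indicator of the elements whose centers lie within $100r$ of the remaining cells. Its volume is at most $0.48(1+202rj)^2<\frac12$. Let $x_0$ be an element center in a remaining cell, and put $p(x)=\|x-x_0\|_2^2$ at element centers. Then $-Ap\le4$, so $(I+r^2A)^{-1}p\le p+4r^2$ by the maximum principle. Since $1-\psi\le p/(100r)^2$, the filtered density satisfies $\rho(x_0)\ge1-4\cdot10^{-4}$.

Hence $\alpha(\rho)\ge0.998$ on the remaining cells, and $J_W(\rho)<2.22$. Allowing for the price term, $F^*-\min_{\mathcal C}F_W>0.58$. So a space satisfying the hypothesis of (b) has $\dim W>0.05M\ge cr^{-2}$. ∎
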